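\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\cl}[1]{\langle #1\rangle}
\title{From Random Marks to Designed Readings\\ in Exact Noisy Parity Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Extra readings of the source make exact fitting of noisy $k$-way parities tractable at logarithmic degree. With $n$ signs per block, the known budget has order $n/(\log n)^{1/(k-2)}$, and it is sharp for local inference from independently placed readings. We show that choosing the addresses from the observed hypergraph divides this budget by $(\log\log n)^{1-o(1)}$, with the same exact answer and the same $O(n\log^2 n)$ worst-case work. A saving of this order needs no knowledge of the channels. The new scale contains an explicit, very slowly diverging factor $\Psi$ that depends on the noise in the original observations. A converse matches it up to a power of $\log\Psi$: with fewer readings, however they are placed, estimators of degree $n^{1-o(1)}$ in the labels cannot weakly recover the source.
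\end{abstract}

\section{Introduction}
A noisy parity record determines its own best fit, but no efficient way to find that fit is known when the record is sparse. Soltanalian \cite{sol} showed that a sublinear number of further readings of the same source removes the difficulty. The coordinates to be read are marked independently, and local inference starts at a sharp marking rate. That paper asks whether adaptive or nonlocal methods can lower the budget, and how to proceed beyond triples when the channels are unknown. We answer both questions.

The addresses of the original observations are visible before anything is read. A few coordinates happen to share many observations with coordinates that are already estimated. Reading one of them yields many new estimates, and still rarer coordinates start several generations of such estimates. A design that reads only these coordinates needs a vanishing fraction of the earlier budget. For triples the order falls from $n/\log n$ to $n/(\log n\,(\log\log n)^{1-o(1)})$.

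Noise limits the method. Each generation is larger than the last, but its estimates are products of more noisy labels. Balancing the two effects gives an explicit formula for the budget. We prove that no other placement improves on this formula by more than a lower-order factor, for a class of estimators that extends well beyond local ones.

\section{The objective and the access to the source}\label{sec:model}
We use the model of \cite{sol}. The coordinates form $k\ge3$ blocks $V_1,\dots,V_k$ of size $n$. An address $e\in[n]^k$ is identified with its $k$ endpoints, and $T_e(x)=\prod_{v\in e}x_v$. The source $X$ has independent fair signs. The mask $H$ is an independent uniform set of $m=\lceil cn\log n\rceil$ addresses, with mean degree $d=m/n$. Its labels are $Y_e=\eta_eT_e(X)$, where the errors $\eta_e$ are independent signs of mean $\mu\in(0,1)$. Put
\[
 F_\xi(x)=\sum_{e\in H}(Y_e+\xi_e)T_e(x).
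\]
The task is to maximize $F=F_0$ exactly. Assignments that differ by reversing an even number of blocks have the same products and are called representatives of one another.

A reweighting $\xi$ has budget $\Gamma$ if $\sum_{e\ni v}|\xi_e|\le\Gamma$ at every $v$. A \emph{common domain} fixes some signs, frees the others, and contains a representative of every maximizer of every such $F_\xi$. Two free coordinates are adjacent if they share an observed address.

\paragraph{Readings and probes.}
A reading at $e\in[n]^k$ returns $T_e(X)$ times a fresh error of mean $\rho\in(0,1)$. Our algorithms read only the reference fibers, which consist of the addresses differing from $(1,\dots,1)$ in at most one index. The converse allows more. A \emph{probe} is either a reading at any address or the inspection of one label. An \emph{acquisition rule} makes probes in sequence. It chooses each one, with unlimited computation, from the entire mask, its private coins and the earlier answers.

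\paragraph{Estimators.}
After acquisition, an estimator of degree $D$ is a real polynomial of degree at most $D$ in all $m$ labels. Its coefficients may depend arbitrarily on the mask, the coins and the answers. A decision tree that inspects at most $D$ labels is an example. The overlap of a sign vector $x$ in block $i$ is $n^{-1}\sum_{v\in V_i}x_vX_v$.

\section{How many readings does a good design need?}\label{sec:main}
Let $r=k-1$ and
\[
 L=d^{1/(k-2)},\qquad \ell_0=L,\qquad \ell_{j+1}=\max\{1,\log\ell_j\},\qquad t_h=\frac{r^h-1}{r-1}.
\]
In this notation the budget in \cite[Theorem 1]{sol} is a constant times $n/L$. Define
\begin{equation}\label{eq:scale}
 \Psi=\min_{h\ge0}\ \ell_{h+1}\,\mu^{-2t_h},\qquad
 Q_*=\frac{n\,\Psi}{L\log L}.
\end{equation}
Then $\Psi\to\infty$, while $\Psi=O(\ell_j)$ for every fixed $j$. Note that $\log L\sim(\log\log n)/(k-2)$.

\begin{theorem}[Designed acquisition at order $k$]\label{thm:main}
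Fix $k\ge3$, $c>0$ and $\mu,\rho\in(0,1)$.

\textup{(i)} There is a constant $C=C(k)$ with the following property. If $\mu$ is known and rational, an algorithm using at most
\[
 Q_*(\log\Psi)^{C}
\]
reference-fiber readings for all large $n$ maximizes $F$ with probability $1-o(1)$. Its reading addresses depend only on the mask and private coins. With the same probability it produces a common domain with free components of bounded size, for any budget $\Gamma_n=o(\log n)$ declared in advance. Its work is $O((m+n)\log(n+2))$ word operations on every input.

\textup{(ii)} Put $D_n=n\exp\{-(\log\log n)^3\}$. With probability $1-o(1)$ the mask has the following property. After any acquisition rule making at most
\[
 Q_*(\log\Psi)^{-7}
\]
probes, all estimators $f_{uv}$ of degree at most $D_n$ satisfy, in each block,
\begin{equation}\label{eq:risk}
 \frac1{n^2}\sum_{u,v\in V_i}\E\bigl[(f_{uv}-X_uX_v)^2\mid H\bigr]\ge1-\frac1L .
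\end{equation}
In particular, if each sign of an estimate is computed by inspecting at most $D_n/2$ labels, its expected squared overlap in each block is at most $L^{-1/2}$.
\end{theorem}

Part (i) gives every conclusion of the upper bound in \cite[Theorem 1]{sol} with a factor $(\log\log n)^{1-o(1)}$ fewer readings. Part (ii) covers local estimators of depth $(1-\epsilon)\log n/\log\log n$ for every fixed $\epsilon>0$. The converse in \cite{sol} is complementary: it holds at the larger budget, for independent marks and depth $O(\log\log n)$.

Our algorithm first computes an estimate with absolute overlap tending to one, in which each sign depends on $n^{o(1)}$ labels. This estimate belongs to the class in (ii). Thus $Q_*$ is the reading cost of weak recovery in that class, up to a power of $\log\Psi$. As in \cite{sol}, the converse is not a lower bound for all polynomial-time algorithms.

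\begin{corollary}[Unknown channels at every order]\label{cor:unknown}
Fix $k\ge3$ and an integer $h\ge1$. An algorithm that is given none of $c,\mu,\rho$ has the guarantees of Theorem~\ref{thm:main}\textup{(i)} with at most $n\ell_h/(L\log L)$ readings for all large $n$.
\end{corollary}

The earlier guarantee without channel parameters was $O(n/\log n)$ expected readings, for triples only \cite{sol}.

\paragraph{Where the formula comes from.}
Here is the heuristic; the proofs are in the appendices. Put $N=n/L$. Linear updates succeed once the squared biases of the initial estimates sum to a large multiple of $N$. Suppose that we read $WN/\ell_1$ coordinates, called seeds. They form a fraction of about $1/L$, so each seed can be required to have a property of probability $\ee^{-\Theta(\ell_1)}$.

We require a large tree of descendants. A child in generation $j$ shares an address with its parent and with $k-2$ helpers from generation $j-1$. If about $N/\ell_j$ helpers are available, each child costs about $\log\ell_j=\ell_{j+1}$ in log probability. Generation $j$ can therefore hold about $WN/\ell_{j+1}$ coordinates. An estimate in generation $h$ multiplies $t_h$ labels, so its squared bias is $\mu^{2t_h}$. The updates start when $W$ exceeds $\ell_{h+1}\mu^{-2t_h}$. The term $h=0$ gives the order of independent marking, and the best $h$ gives \eqref{eq:scale}. The reading bias $\rho$ is absent because repeating a reading is cheap.

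\paragraph{Earlier work.}
The order $n/L$ is that of noiseless peeling from random seeds \cite{mori,morrison}. The closest precedent for designed seeds is due to Feige, Krivelevich and Reichman \cite{fkr}. They showed that the smallest contagious set of a random graph is smaller than a random one by a factor of order $\log d$. We borrow their idea of placing seeds, in stages, in rare large structures supported by earlier stages. We also borrow their first-moment count of dense subgraphs. Their process is noiseless and can use long chains of deductions, along which a noisy estimate would decay. Our trees must be shallow, and the factor $\Psi$ has no counterpart in their theorem.

Guggiola and Semerjian \cite{gs} studied contagious sets with a time limit by the cavity method. Variables are selected from the constraint graph in attacks on Goldreich's generator \cite{couteau,yang}, and vertices are selected for querying in community detection \cite{gadde}. The framework of low-degree estimation is that of Schramm and Wein \cite{sw}.

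\section{What prevents a better design?}\label{sec:why}
The converse replaces noise by erasure. Declare each address open with probability $\mu^2$. The squared correlation of a low-degree estimator with a sign is at most the probability that a small set of open addresses determines that sign from the seeds. This is a polynomial analogue of the information-percolation bounds of Polyanskiy and Wu \cite{pw} and of Abbe and Boix-Adser\`a \cite{ab}. Small sets of addresses are almost forests, so it is enough to show that peeling along open addresses stalls.

The difficulty is that the seeds depend on the mask, so their neighborhoods follow no branching law. A union bound over seed sets, taken jointly over the mask and the erasures, misses the factor $\Psi$. We must use the fact that the design does not see the erasures. For every seed set we find a slightly larger set, depending only on the mask, that each long peeling run must meet substantially. Its generations obey the size limits of the heuristic above. Almost every coordinate reached inside it needs one prescribed tree of addresses to be open, and too few of these trees survive.

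\section{Discussion}
The addresses of a record show where further measurements are useful. Exploiting them changes the order of the reading budget without changing the order of the work. It also separates the two channels. Noise in the readings can be removed by repetition, whereas noise in the fixed record costs the unbounded factor $\Psi$.

The results are asymptotic, and we claim no advantage at practical sizes. The converse charges for each label inspected during acquisition, so it does not cover address rules that use all the labels. The power of $\log\Psi$ between the two bounds, and the budget needed by unrestricted polynomial-time algorithms, remain open.

\appendix
\section*{Guide to the proofs}
Appendix~\ref{app:upper} proves Theorem~\ref{thm:main}(i) and Corollary~\ref{cor:unknown}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:main}(ii). Apart from standard concentration inequalities, the only imported result is Proposition~\ref{prop:import}.

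\paragraph{Notation.}
Write $N=n/L$, $\ell=\ell_1$ and $\Lambda=\log\Psi$. Inequalities are asserted for large $n$. We often use $\ell=\Theta(\log\log n)$ and $\Psi=O(\ell_3)=\ell^{o(1)}$.

A randomly ordered mask is a list of $m$ independent uniform addresses conditioned to be distinct. A repetition has probability $O(m^2/n^k)=o(1)$, so we prove high-probability statements for independent addresses. Put $\Delta=\lceil2d+3\log n\rceil$. Since $\E\ee^{\deg(v)}\le\ee^{(\ee-1)d}$, all degrees are at most $\Delta$ with probability $1-o(1)$.

\emph{Peeling} starts from a set $S$ of active coordinates. In one round, each address with exactly one inactive endpoint activates that endpoint.

\paragraph{The size of $\Psi$.}
With $\log^*$ the iterated logarithm, $\log\Psi=r^{(1+o(1))\log^*n}$. Indeed, at $h=\log^*n$ we have $\ell_{h+1}=1$, which gives the upper bound. For $h\ge(1-\epsilon)\log^*n$ the factor $\mu^{-2t_h}$ gives the lower bound. For smaller $h$, the number $\ell_{h+1}$ is at least a tower of height $\epsilon\log^*n-O(1)$, which exceeds $\exp(r^{\log^*n})$. The two budgets in Theorem~\ref{thm:main} therefore differ by a factor $\ee^{O(\log^*n)}$.

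\section{Acquisition from shallow trees}\label{app:upper}
Order the observations randomly. The first $\lfloor m/2\rfloor$ select the seeds and give the first estimates. The others amplify those estimates. In this appendix the source is fixed, and $\cl S_j$ is the active set after $j$ rounds of peeling along the first half.

\subsection{Selecting the seeds}
\begin{proposition}[Fast spread from few seeds]\label{prop:seeds}
There is a constant $C_0=C_0(k)$ such that the following holds. Let $h=h(n)\ge1$ and $W=W(n)$ satisfy $\ell_h\ge C_0$ and $C_0^h\le W\le\ell$. From the first half of the addresses, $O(m+h^2n)$ operations find, with probability $1-o(1)$, a set $S$ with
\[
 |S|\le k(h+1)\Bigl\lceil\frac{WN}{\ell}\Bigr\rceil,\qquad
 |\cl S_h\cap V_i|\ge\frac{WN}{C_0^h\,\ell_{h+1}}\quad\text{for every }i .
\]
\end{proposition}

\begin{proof}
Take $C_0$ large. Then $h\le\log\ell$, and $\ell_{j+1}=\log\ell_j$ for $0\le j\le h$. For $1\le j\le h$ choose an integer
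\[
 \frac{\ell_j}{8k\ell_{j+1}}\le b_j\le\frac{\ell_j}{4k\ell_{j+1}} .
\]
Put $a_0=\lceil WN/\ell\rceil$ and $a_p=a_0b_1\cdots b_p$. The product telescopes, so for $0\le p\le h$,
\begin{equation}\label{eq:ap}
 a_p\ge\frac{WN}{(8k)^p\ell_{p+1}}\ge\frac{3kh^2N}{\ell_{p+1}} .
\end{equation}
Split the first half into $kh^2$ batches, each with at least $m/(3kh^2)$ addresses. In phase $p=0,\dots,h$ we add at most $ka_0$ seeds and construct a set $A_p\subseteq\cl S_p$ with $a_p$ coordinates in each block. Phase zero takes any $a_0$ coordinates of each block, both as seeds and as $A_0$.

\paragraph{One level.}
Let $1\le j\le h$ and suppose that $A_{j-1}$ is constructed. Let $U\subseteq V_i$ be determined by the batches already used, with $|U|\ge n/\sqrt{\ell_j}$. Take a fresh batch, and read block indices cyclically. Call an address eligible for $w\in U$ if it contains $w$ and its $k-2$ endpoints outside $V_i\cup V_{i+1}$ lie in $A_{j-1}$. If $w$ has an eligible address, the endpoint in $V_{i+1}$ of the first one is the \emph{parent} of $w$. Let $U'\subseteq V_{i+1}$ consist of the coordinates with at least $b_j$ children. We claim that
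\begin{equation}\label{eq:level}
 |U'|\ge n/\sqrt{\ell_{j-1}}
\end{equation}
except with conditional probability $\exp(-n^{1-o(1)})$.

By \eqref{eq:ap}, the expected number of addresses eligible for $w$ is at least
\[
 \frac{d}{3kh^2}\Bigl(\frac{3kh^2}{L\ell_j}\Bigr)^{k-2}\ge\ell_j^{-(k-2)} .
\]
Hence $w$ has a parent with probability at least $\ell_j^{-(k-2)}/2$. The expected number of coordinates with a parent is thus at least $2n\ell_j^{-(k-1)}$. Changing one address changes this number by at most one. By the bounded differences inequality it is at least $P=\lceil n\ell_j^{-(k-1)}\rceil$, except with the stated probability.

Eligibility does not involve the endpoint in $V_{i+1}$. Given all other endpoints, the parents are therefore independent and uniform. Consider the first $P$ of them, where $b_j\le P\le n$. A given coordinate occurs exactly $b_j$ times with probability
\[
 \binom P{b_j}n^{-b_j}\Bigl(1-\frac1n\Bigr)^{P-b_j}
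 \ge\frac14\Bigl(\frac P{b_jn}\Bigr)^{b_j}
 \ge\frac14\ell_j^{-kb_j}\ge\frac14\ell_{j-1}^{-1/4}\ge2\ell_{j-1}^{-1/2}.
\]
Here we used $b_j\le\ell_j$ and $kb_j\ell_{j+1}\le\ell_j/4$. A second use of bounded differences proves \eqref{eq:level}.

\paragraph{One phase.}
Fix $p\ge1$ and a block $V_i$. Start from $U_p=V_i$ and apply the preceding step for $j=p,p-1,\dots,1$, with $U=U_j$ and $U_{j-1}=U'$. We obtain $|U_0|\ge n/\sqrt L\ge a_0$. Add $a_0$ members of $U_0$ to $S$. Keep $b_1$ children of each, then $b_2$ children of each of those, and so on.

At each level a coordinate has only one parent, so the $a_j$ descendants at level $j$ are distinct. Each of them shares an address with its parent and $k-2$ members of $A_{j-1}\subseteq\cl S_{j-1}$. By induction on $j$ it belongs to $\cl S_j$. The descendants at level $p$ lie in $V_i$, and we take them as $A_p\cap V_i$. Repeat this for each block.

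All phases together use $kh(h+1)/2\le kh^2$ batches. A union bound and the first inequality of \eqref{eq:ap} finish the proof. Each level scans one batch and $O(n)$ counters.
\end{proof}

\subsection{From seeds to alignment}
\paragraph{Reading a coordinate.}
Let $G=T_{(1,\dots,1)}(X)$. The fiber entry with index $j$ in block $i$ equals $X_{i,j}X_{i,1}G$. After the first block is multiplied by $G^{k-1}$, these entries form a representative of $X$. A majority of $2\lceil\log n\rceil+1$ readings at the center finds $G$ with probability $1-o(1)$. We may therefore analyze the procedure with the true $G$ and rename this representative $X$. A reading of $v$ then returns $X_v$ times an error of mean $\rho$.

For a real vector $x$ define its correlation, second moment and \emph{energy} in block $i$ by
\[
 \alpha_i=\frac1n\sum_{v\in V_i}x_vX_v,\qquad
 \sigma_i=\frac1n\sum_{v\in V_i}x_v^2,\qquad
 \mathcal E_i=\frac{\alpha_i^2}{\sigma_i}.
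\]

Take $S$ from Proposition~\ref{prop:seeds}. Read each seed the same odd number of times, and let $x^0_v$ be the majority. Write $\bar\rho$ for the bias of this majority. Run $h$ rounds of peeling. When $v$ first becomes active, choose an activating address $e$ by a fixed rule and put $x^0_v=Y_e\prod_{u\in e\setminus\{v\}}x^0_u$. Put $x_v^0=0$ outside $\cl S_h$.

\begin{lemma}[Initial energy]\label{lem:initial}
Let $\beta=\mu^{t_h}\bar\rho^{\,r^h}$ and suppose that
\begin{equation}\label{eq:start}
 \frac{\beta^2W}{C_0^h\,\ell_{h+1}}\longrightarrow\infty .
\end{equation}
There is a deterministic $\omega_n\to\infty$ such that, with probability $1-o(1)$, the vector $x^0$ has $\alpha_i>0$ and $\mathcal E_i\ge\omega_n/L$ in every block.
\end{lemma}

\begin{proof}
Condition on the first half of the addresses, with degrees at most $\Delta$ and a successful selection. By induction, if $v$ becomes active in round $j$, then $x^0_vX_v$ is a product of at most $t_j$ label errors and at most $r^j$ seed errors. Repeated factors cancel in pairs, so its mean is at least $\beta$. Two such products are independent unless their coordinates are within distance $2h+1$. Each is thus independent of all but $(k\Delta)^{2h+2}=n^{o(1)}$ of the others.

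Let $a=|\cl S_h\cap V_i|$. By \eqref{eq:start}, $\beta^2a/N\to\infty$. The sum $n\alpha_i$ has mean at least $\beta a\ge N$ and variance at most $n^{1+o(1)}$. Chebyshev's inequality gives $n\alpha_i\ge\beta a/2$ with probability $1-o(1)$. Since $\sigma_i=a/n$, we get $L\mathcal E_i\ge\beta^2a/(4N)$.
\end{proof}

Put $\tau=\lceil\log_2\ell\rceil+1$. From the second half take disjoint batches $H_1,\dots,H_\tau$, where $H_t$ has $\lfloor2^{-t-1}m\rfloor$ observations. Define
\[
 x^t_v=\sum_{e\in H_t:\,e\ni v}Y_e\prod_{u\in e\setminus\{v\}}x^{t-1}_u .
\]
The second-moment calculation for this update parallels the lower energy bound in \cite[Appendix A]{sol}.

\begin{lemma}[Amplification]\label{lem:amplify}
Under \eqref{eq:start}, with probability $1-o(1)$ we have $x^\tau_vX_v>0$ at all but $o(n)$ coordinates.
\end{lemma}

\begin{proof}
As long as the degrees in the batches are at most $\Delta$, all entries are integers of magnitude at most $B=\Delta^{r^\tau}=\exp(\ell^{O(1)})=n^{o(1)}$. Condition on such a history before round $t$. Suppose that $x^{t-1}$ has $\alpha_j>0$ and $\mathcal E_j\ge1/L$ in every block. Integrality gives $\sigma_j\ge\alpha_j$, and hence $\alpha_j\ge\mathcal E_j\ge1/L$.

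Let $d_t=|H_t|/n\ge2^{-t-2}d$, and let primes refer to $x^t$. The signed vote of a fresh address for its endpoint in $V_i$ has mean $\mu\prod_{j\ne i}\alpha_j$ and second moment $\prod_{j\ne i}\sigma_j$. It is independent of that endpoint. Therefore
\[
 \E\alpha_i'=\gamma:=d_t\mu\prod_{j\ne i}\alpha_j,\qquad
 \E\sigma_i'\le d_t\prod_{j\ne i}\sigma_j+\gamma^2 .
\]
Resampling one observation changes $n\alpha_i'$ by at most $2B^r$. It changes $n\sigma_i'$ by $O(B^{2r}(1+\nu))$, where $\nu$ counts the other batch addresses at its old and new endpoints in $V_i$. Since $\E\nu^2=O(d^2)$, the Efron--Stein inequality bounds the variances of $\alpha_i'$ and $\sigma_i'$ by $n^{-1+o(1)}$. Also $\gamma\ge n^{-o(1)}$. By Chebyshev's inequality, except with probability $n^{-1/3}$, every block has $\alpha_i'>0$ and
\begin{equation}\label{eq:energy}
 \mathcal E_i'\ge(1-o(1))\frac{u_i}{1+u_i},\qquad u_i=d_t\mu^2\prod_{j\ne i}\mathcal E_j .
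\end{equation}

Let $y_t$ be $L$ times the least block energy of $x^t$. Since $d=L^{r-1}$ and $r\ge2$, inequality \eqref{eq:energy} gives, whenever $y_{t-1}\ge1$,
\[
 y_t\ge\tfrac13\min\{L,\ \mu^22^{-t-2}y_{t-1}^2\}.
\]
Put $\theta=48/\mu^2$. Lemma~\ref{lem:initial} gives $y_0\ge\theta\ee$. Using $2^\tau=o(L)$, induction yields
\[
 y_t\ge\min\{L/3,\ \theta\,2^t\exp(2^t)\}.
\]
As $2^{\tau-1}\ge\ell$, all energies are at least $1/3$ after round $\tau-1$. In the last round $u_i\to\infty$, so all energies tend to one. Finally, if $x_vX_v\le0$ on a fraction $\phi$ of block $i$ and $\alpha_i>0$, then Cauchy--Schwarz gives $\mathcal E_i\le1-\phi$.
\end{proof}

\subsection{Exact fitting and total cost}
\begin{proposition}[{Soltanalian \cite[Section 5 and Appendix A]{sol}}]\label{prop:import}
Fix an integer $J\ge2$ with $Jc(1-\sqrt{1-\mu^2})>1$ and a deterministic budget $0\le\Gamma_n=o(\log n)$. Let $y$ be an assignment, possibly depending on all the data, such that no single flip increases $F$ and $F(y)\ge\mu m-o_{\Pr}(m)$. Put
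\[
 U=\Bigl\{v:\sum_{e\ni v}Y_eT_e(y)\le4(J-2)+\lfloor\Gamma_n\rfloor\Bigr\}.
\]
With probability $1-o(1)$, the components of $U$ have fewer than $J$ coordinates, and every maximizer of every $F_\xi$ with budget $\Gamma_n$ has a representative equal to $y$ outside $U$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)} and Corollary~\ref{cor:unknown}]
Suppose first that $h$, $W$ and the number of repetitions satisfy \eqref{eq:start} and the hypotheses of Proposition~\ref{prop:seeds}. The signs of $x^\tau$, with zero rounded to $+1$, differ from $X$ at $o(n)$ coordinates. Their score is at least $F(X)-o(n\Delta)=\mu m-o_{\Pr}(m)$. Make strictly improving single flips until none remains, and call the result $y$.

Form $U$ with the cutoff $\lfloor\Gamma_n\rfloor+\lceil\sqrt{\log n}\rceil$, which uses no channel parameter. For large $n$ this is the cutoff of Proposition~\ref{prop:import} for a larger budget that is still $o(\log n)$. Freeing $U$ thus gives the required common domain. An address meets at most one component of $U$, so enumerating the components separately maximizes $F$.

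Return the all-positive assignment if a degree exceeds $\Delta$, if the selection fails, or if a component has more than $\log_2\log(n+2)$ coordinates. Otherwise all integers fit in a word. Selection, peeling and amplification cost $O(hm+(h^2+\tau)n)$. There are at most $m$ improving flips, and each updates $O(\Delta)$ stored fields. Enumeration costs $O((m+n)\log(n+2))$. This proves the work bound on every input. Each sign of $x^\tau$ depends on the readings and on at most $(k\Delta)^{h+\tau+1}=n^{o(1)}$ labels, as claimed in Section~\ref{sec:main}.

\paragraph{Parameters for the theorem.}
Choose $h$ with $\ell_{h+1}\mu^{-2t_h}\le2\Psi$, and choose $W$ between $\Lambda C_0^h\Psi$ and twice that value. These choices, and those of the $b_j$, need only constant relative precision. Since $\Psi=O(\ell_j)$ for every fixed $j$, we have $h\to\infty$. Comparison with the term $h-1$ in \eqref{eq:scale} gives $\ell_h\ge\mu^{-2r^{h-1}}/2\to\infty$. From $\mu^{-2t_h}\le2\Psi$ we get $2^h=O(\Lambda)$. Hence $C_0^h=O(\Lambda^{\log_2C_0})$ and $C_0^h\le W\le\ell$.

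Read each seed $2h^2+1$ times. Hoeffding's inequality gives $\bar\rho\ge1-2\ee^{-\rho^2h^2}$, so $\bar\rho^{\,r^h}\to1$. The left side of \eqref{eq:start} is then at least $\Lambda/3$. The number of readings is at most
\[
 k(h+1)(2h^2+1)\lceil WN/\ell\rceil+O(\log n)\le Q_*\Lambda^{2+\log_2C_0}.
\]

\paragraph{Parameters for the corollary.}
Keep $h$ fixed, take $W=\lceil\sqrt{\ell_h}\rceil$, and read each seed once. Then $\beta$ is a positive constant and $W/\ell_{h+1}\to\infty$, so \eqref{eq:start} holds. The number of readings is $O(\sqrt{\ell_h}\,N/\ell)$, which is eventually below $\ell_hN/\ell$.
\end{proof}

\section{The converse for arbitrary addresses}\label{app:lower}
Put
\[
 s=\frac{\Psi N}{\Lambda^6\ell},\quad
 K_*=\frac{\Psi N}{\Lambda^5},\quad
 M=\Bigl\lceil\frac N\Lambda\Bigr\rceil,\quad
 M'=\frac N{\Lambda^2},\quad
 z=\lceil N\ell^{-3/4}\rceil,\quad
 \delta=\ell^{-7/4}.
\]
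The probe budget in Theorem~\ref{thm:main}(ii) is $s/\Lambda$. We have $N/\ell\le s\le z=o(M')$, $N=o(K_*)$ and $s\ell=K_*/\Lambda$.

A \emph{derivation} from $S$ is a set $K\supseteq S$ with an ordering of $K\setminus S$ and an observed address $e_v\ni v$ for each $v\in K\setminus S$. The other endpoints of $e_v$ must lie in $S$ or precede $v$. The addresses $e_v$ are distinct and lie inside $K$. The union of two derivations from $S$ is again one: append the new coordinates of the second in their order.

Cycles refer to the bipartite incidence graph of coordinates and addresses. Let $V_\circ$ be the set of coordinates on cycles through at most $\ell^2$ addresses.

\subsection{Properties of the mask, uniform in the seeds}
\begin{lemma}[Typical masks]\label{lem:mask}
With probability $1-o(1)$ all of the following hold.
\begin{enumerate}
\item[(a)] $|V_\circ|\le\sqrt n$.
\item[(b)] Any $t\le D_n$ observed addresses cover at least $(k-1-\delta)t$ coordinates.
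\item[(c)] Any set $A$ with $|A|\le2K_*$ contains at most $|A|+z$ observed addresses.
\item[(d)] Let $K$ be a derivation from at most $s$ seeds, with $|K|\le K_*$. If $A\subseteq K$ and $0<|A|<K_*$, then at most $(k+2)\Lambda K_*/\log(K_*/|A|)$ of the addresses $e_v$ meet $A$.
\item[(e)] For every $S$ with $|S|\le s$ there is a derivation $K$ from $S$, with $|K|\le K_*$, such that every derivation $A$ from $S$ with $|A|=M$ has $|A\cap K|>M'$.
\end{enumerate}
\end{lemma}

\begin{proof}
An address lies inside a given set of size $a$ with probability at most $(a/n)^k$.

(a) The expected number of cycles through $t$ addresses is at most $(kn)^tm^tn^{-2t}=(kd)^t$. Thus $\E|V_\circ|\le\exp(O(\ell^3))=n^{o(1)}$, and Markov's inequality applies.

(b) For $a<(k-1-\delta)t$, the expected number of sets of $t$ addresses covering exactly $a$ coordinates is at most
\[
 \binom{kn}a\binom mt\Bigl(\frac an\Bigr)^{kt}
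 \le(\ee k)^a\Bigl(\frac an\Bigr)^{kt-a}\Bigl(\frac{\ee dn}t\Bigr)^t
 \le\Bigl[(\ee k)^{k+1}d\Bigl(\frac{kt}n\Bigr)^\delta\Bigr]^t .
\]
We have $d=\ee^{O(\ell)}$ and $(kD_n/n)^\delta=\exp(-\Omega(\ell^{5/4}))$. The bracket tends to zero uniformly, so the sum over $t\le D_n$ and $a\le kt$ is $o(1)$.

For the next two parts we use $2K_*\le\Psi N$ and the bounds
\begin{equation}\label{eq:counts}
 \binom{kn}a\le L^a\frac{(kN)^a}{a!}\le L^a\ee^{kN},\qquad
 \binom mt\Bigl(\frac{\Psi N}n\Bigr)^{kt}\le L^{-t}\frac{(\Psi^kN)^t}{t!}.
\end{equation}

(c) Take $t=a+z$ in \eqref{eq:counts}. The failure probability at size $a$ is at most $\exp(kN+\Psi^kN-z\ell)\le\ee^{-N}$. Sum over $a$.

(d) Fix the sizes $a=|K|$, $t=|K\setminus S|\in[a-s,a]$ and $|A|=\zeta K_*$, and an integer $j$. Choose $K$, its subset $A$, a set of $t$ observation indices, and $j$ of these indices. An address lies inside $K$ and meets $A$ with probability at most $\zeta(K_*/n)^k$. By \eqref{eq:counts}, the expected number of choices for which all $t$ addresses lie in $K$ and the $j$ chosen ones meet $A$ is at most
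\[
 L^a\ee^{kN}\cdot4^a\cdot L^{-t}\Psi^{kt}\ee^N\cdot\zeta^j
 \le\ee^{(k+1)\Lambda K_*}\zeta^j .
\]
Here $L^{a-t}\le\ee^{s\ell}$. If $j$ exceeds the bound in (d), this is at most $\ee^{-\Lambda K_*}$. There are polynomially many choices of the sizes.

(e) Start with $K=S$. While some derivation $A$ from $S$ has $|A|=M$ and $|A\cap K|\le M'$, replace $K$ by $K\cup A$. It suffices to show that, for every $S$, this stops before $R=\lfloor K_*/M\rfloor$ steps are completed.

There are at most $(\ee kn/s)^s\le\ee^{2s\ell}$ choices of $S$. In one step, the old part $A\cap K$ has at most $(\ee K_*/M')^{M'}\le\Psi^{M'}\le\ee^M$ choices. The new part has $a\in[M/2,M]$ coordinates, derived by $a$ addresses inside $A$. Each of these addresses contains a new coordinate, so it was not used in an earlier step. The probabilities for different steps therefore multiply. The choices of new coordinates and observation indices, weighted by their probability, contribute at most
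\[
 \sum_{M/2\le a\le M}\binom{kn}a\binom ma\Bigl(\frac Mn\Bigr)^{ka}
 \le\sum_{a\ge M/2}\Bigl[4\ee^2k\Bigl(\frac MN\Bigr)^{k-2}\Bigr]^a\le\ee^{-3M},
\]
since $M/N\to0$. The expected number of runs with $R$ steps is at most $\exp(2s\ell-2RM)\le\exp(2K_*/\Lambda-K_*)=o(1)$.
\end{proof}

From now on the mask is fixed and satisfies Lemma~\ref{lem:mask}. Let $O\subseteq H$ contain each address independently with probability $\mu^2$, and call its members open. Write $\cl S^O$ for the final active set of peeling along open addresses.

\subsection{Peeling along open addresses stalls}
\begin{proposition}[No design survives erasure]\label{prop:stall}
For every fixed $S\supseteq V_\circ$ with $|S|\le s$,
\[
 \Pr\{|\cl S^O|\ge M\}\le\exp(-N\ell^{-2/3}).
\]
\end{proposition}

\begin{proof}
We may assume that $S$ is nonempty. Fix the derivation $K$, with addresses $e_w$, from Lemma~\ref{lem:mask}(e). It does not depend on $O$.

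Run the peeling one address at a time. Test the first untested address with exactly one inactive endpoint, and activate that endpoint if the address is open. Stop when no such address remains or $M$ coordinates are active. The final active set $A$ is a derivation from $S$. If $|\cl S^O|\ge M$, then $|A|=M$, and so
\begin{equation}\label{eq:hit}
 |A\cap K|>M' .
\end{equation}
We bound the probability of \eqref{eq:hit}.

\paragraph{Most activations in $K$ use the prescribed address.}
A test of $e_w$ is \emph{forward} if its inactive endpoint is $w$, and \emph{backward} otherwise. An activation in $K$ is \emph{foreign} if its address is none of the $e_w$. The set $K\cup A$ contains three disjoint families of addresses: the $|K|-|S|$ addresses $e_w$, the $|A\setminus K|$ addresses activating coordinates outside $K$, and the foreign ones. By Lemma~\ref{lem:mask}(c) there are at most $z+|S|\le2z$ foreign activations.

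At a backward test of $e_w$, the coordinate $w\notin S$ is already active although $e_w$ was untested. Its activation was therefore foreign or backward. Different backward tests have different $w$. Hence the number of backward tests is at most $2z$ plus the number of successful ones. In other words, at most $2z$ backward tests fail.

Given the past, every test fails with probability $1-\mu^2>0$. Put $J=\lceil N/\sqrt\ell\rceil$, so that $z=o(J)$. By the Chernoff bound, the probability that $J$ backward tests occur with at most $2z$ failures among them is $\ee^{-\Omega(J)}$. Outside this event, the set $Z'\subseteq K$ of coordinates with a foreign or backward activation has size at most $2J$.

\paragraph{The generations of $K$ are small.}
A \emph{chain} of length $j$ is a sequence $u_0,\dots,u_j$ in $K$ with $u_i\notin S$ and $u_{i+1}\in e_{u_i}\setminus\{u_i\}$ for $i<j$. Let $g$ be the least integer with $\mu^{2t_g}\le1/\Psi$. Then $t_g=O(\Lambda)$ and $g=O(\log\Lambda)$. Let $Z''$ consist of the coordinates reached by chains of length less than $g$ from more than $\ell^{1/4}$ starting points. Each starting point has at most $t_g$ such chains, so $|Z''|\le t_gK_*\ell^{-1/4}$.

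For now let $Z'$ be any fixed subset of $K$ of size at most $2J$, and put $Z=S\cup Z'\cup Z''$. Then $|Z|\le K_*\ell^{-1/5}$. Let $Z_j$ be the set of starting points of chains of length at most $j$ that end in $Z$. We claim that
\begin{equation}\label{eq:generations}
 |Z_j|\le\Lambda^2K_*/\ell_{j+1}\qquad(j\ge1).
\end{equation}
If $v\in Z_{j+1}\setminus S$, then $e_v$ meets $Z_j$. Since $s\le K_*/\ell$, Lemma~\ref{lem:mask}(d) gives, whenever $|Z_j|<K_*$,
\[
 |Z_{j+1}|\le\frac{K_*}\ell+\frac{(k+2)\Lambda K_*}{\log(K_*/|Z_j|)} .
\]
For $j=0$ the denominator is at least $\ell_2/5$, which proves \eqref{eq:generations} for $Z_1$. Suppose that it holds for $Z_j$. If $\ell_{j+2}\le\Lambda^2$, the bound for $Z_{j+1}$ is trivial. Otherwise the denominator is at least $\ell_{j+2}-2\log\Lambda\ge\ell_{j+2}/2$, and the bound follows again.

\paragraph{Few prescribed trees are open.}
For $v\in K\setminus Z$ let $j(v)\ge1$ be the smaller of $g$ and the least $j$ with $v\in Z_j$. The chains from $v$ of length less than $j(v)$ avoid $Z$, so there are exactly $t_{j(v)}$ of them. Their ends are distinct. Indeed, a chain descends in the order of $K$ and so traces a path in the incidence graph. Two chains with the same end would give a cycle through at most $2g\le\ell^2$ addresses and through a coordinate of the chains. That coordinate would lie in $V_\circ\subseteq Z$.

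Let $E_Z(v)$ be the set of the $t_{j(v)}$ addresses $e_w$, where $w$ ranges over these ends. Let $\Xi_Z$ count the $v\in K\setminus Z$ with $E_Z(v)\subseteq O$. By \eqref{eq:generations} and the definition of $\Psi$,
\[
 \E\,\Xi_Z\le\sum_{j=1}^{g-1}\Lambda^2K_*\frac{\mu^{2t_j}}{\ell_{j+1}}+K_*\mu^{2t_g}
 \le\frac{g\Lambda^2K_*}\Psi=\frac{gN}{\Lambda^3}\le\frac{M'}4 .
\]
The ends avoid $Z''$, so an address belongs to at most $\ell^{1/4}$ of the sets $E_Z(v)$. The sizes of these sets sum to at most $t_gK_*$. The bounded differences inequality gives
\[
 \Pr\{\Xi_Z\ge M'/2\}\le\exp\Bigl(-\frac{M'^2}{8\,\ell^{1/4}t_gK_*}\Bigr)=\exp(-N\ell^{-1/4-o(1)}).
\]
There are at most $(\ee K_*/(2J))^{2J}=\exp(N\ell^{-1/2+o(1)})$ choices of $Z'$. Thus $\Xi_Z<M'/2$ for all of them, except with probability $\exp(-N\ell^{-1/3})$.

Now take the set $Z'$ produced by the run. Every $w\in(A\cap K)\setminus Z$ was activated by a forward test. Hence $e_w$ is open and its other endpoints lie in $A\cap K$. Induction along chains gives $E_Z(v)\subseteq O$ for each $v\in(A\cap K)\setminus Z$. Therefore $|A\cap K|\le|Z|+\Xi_Z<M'$. So \eqref{eq:hit} has probability at most $\ee^{-\Omega(J)}+\exp(-N\ell^{-1/3})\le\exp(-N\ell^{-2/3})$.
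\end{proof}

\subsection{From peeling to short parities}
For $E\subseteq H$, let $\partial E$ be the set of coordinates covered an odd number of times. Let $R_O(S)$ consist of $S$ and of all $v$ such that $\partial E\setminus S=\{v\}$ for some $E\subseteq O$ with $|E|\le D_n$. The next proof is in the spirit of the closure arguments for expanding linear systems in proof complexity \cite{ahi}.

\begin{lemma}[Short parities reach few coordinates]\label{lem:short}
If $S\supseteq V_\circ$ and $|S|\le s/2$, then $\E|R_O(S)|\le M+1$.
\end{lemma}

\begin{proof}
Suppose that $|R_O(S)|\ge M$. We construct a set $S'$ with $|S'|\le\delta N$ and $|\cl{S\cup S'}^O|\ge M$. Start with $S'$ empty. While $A=\cl{S\cup S'}^O$ has fewer than $M$ elements, choose $v\in R_O(S)\setminus A$ and a witnessing set $E$.

Consider the incidence graph between $E$ and the coordinates outside $A$. Let the component of $v$ have $t$ addresses and coordinate set $U$. Every coordinate of $U\setminus\{v\}$ has positive even degree, and $v$ has odd degree. Every address in the component has degree at least two, since it is open and peeling has stopped. The component has at most one leaf, so it contains a cycle. This cycle avoids $V_\circ$, whence $t>\ell^2>1/\delta$.

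The full incidence graph of these $t$ addresses is connected. By Lemma~\ref{lem:mask}(b) its cycle rank is at most $\delta t+1\le2\delta t$, and the same bound holds for the component, which is a subgraph. The component has at least $2t$ incidences, so its cycle rank is at least $t-|U|+1$. It follows that $|U|\ge(1-\delta)t\ge t/2$.

Choose a spanning tree of the component, and add to $S'$ the coordinate of each incidence outside the tree. This adds at most $2\delta t\le4\delta|U|$ coordinates, and they meet every cycle of the component. The new closure contains $U$. Otherwise the inactive members of $U$ and their addresses in $E$ would again form a graph with no isolated node and at most one leaf. That graph would contain a cycle missing $S'$.

The sets $U$ of different steps are disjoint, and those before the last step have total size less than $M$. At termination $|S'|\le4\delta M+2\delta D_n\le\delta N$, as required.

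There are at most $(\ee kL/\delta)^{\delta N}\le\exp(2N\ell^{-3/4})$ possible sets $S'$, and each has $|S\cup S'|\le s$. Proposition~\ref{prop:stall} and a union bound give $\Pr\{|R_O(S)|\ge M\}\le\exp(-N\ell^{-2/3}/2)\le1/(kn)$. The lemma follows.
\end{proof}

\subsection{From short parities to polynomial estimators}
Write $\eta^E=\prod_{e\in E}\eta_e$.

\begin{lemma}[Erasure identity for polynomials]\label{lem:erasure}
Let $\eta_1,\dots,\eta_p$ be independent signs of mean $\mu$. Let $\mathcal U$ be a family of subsets of $[p]$ closed under taking supersets. In $L^2$, the projection of the constant $1$ onto $\mathcal H=\operatorname{span}\{\eta^E:E\in\mathcal U\}$ has squared norm $\Pr\{O\in\mathcal U\}$, where $O$ contains each index independently with probability $\mu^2$.
\end{lemma}

\begin{proof}
The case $p=0$ is immediate. For $p\ge1$ let
\[
 \mathcal U_0=\{E\subseteq[p-1]:E\in\mathcal U\}\ \subseteq\
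 \mathcal U_1=\{E\subseteq[p-1]:E\cup\{p\}\in\mathcal U\}.
\]
Let $\mathcal H_0\subseteq\mathcal H_1$ be their spans, and let $\pi_0,\pi_1$ be the squared norms of the projections of $1$ onto them. Then $\mathcal H=\mathcal H_0+\eta_p\mathcal H_1$ is the orthogonal sum of $\mathcal H_0\otimes L^2(\eta_p)$ and $\eta_p(\mathcal H_1\ominus\mathcal H_0)$. The projections of $1$ onto these two spaces have squared norms $\pi_0$ and $\mu^2(\pi_1-\pi_0)$. Their sum is $(1-\mu^2)\pi_0+\mu^2\pi_1$, which equals $\Pr\{O\in\mathcal U\}$ by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
Fix the private coins and a coordinate $u\in V_i$. At each probe reveal the source signs at all $k$ endpoints, together with the error of that reading or label. At the end reveal also the signs on $V_\circ\cup\{u\}$. Let $S$ be the set of revealed coordinates. Then $|S|\le ks/\Lambda+\sqrt n+1\le s/2$.

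Each step reveals variables selected by the past. Conditional on everything revealed, the signs outside $S$ and the errors of the uninspected labels are therefore independent, with their original laws. The set $S$ and the coefficients of $f_{uv}$ are now fixed. All expectations below carry this conditioning.

Let $v\notin S$. Each monomial in the uninspected labels has the form $\eta^E\prod_{w\in\partial E}X_w$. Averaging over the unrevealed signs shows that $\varphi=\E[f_{uv}X_uX_v\mid\eta]$ is a linear combination of the $\eta^E$ with $|E|\le D_n$ and $\partial E\setminus S=\{v\}$. Apply Lemma~\ref{lem:erasure} to the uninspected addresses and to the family of supersets of these $E$. With $\pi_v=\Pr\{v\in R_O(S)\}$, Cauchy--Schwarz and Jensen's inequality give
\[
 (\E f_{uv}X_uX_v)^2=(\E\varphi)^2\le\pi_v\,\E\varphi^2\le\pi_v\,\E f_{uv}^2 .
\]
Hence $\E(f_{uv}-X_uX_v)^2\ge1-\pi_v$. For $v\in S$ this bound is trivial, since $\pi_v=1$. Lemma~\ref{lem:short} gives $\sum_v\pi_v\le M+1\le n/L$. Averaging over $v$, the revealed variables, the coins and $u$ proves \eqref{eq:risk}.

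Finally, let each sign $x_v$ be computed by inspecting at most $D_n/2$ labels. Let $\omega$ be the expected squared overlap of $x$ in block $i$, given $H$. The estimators $f_{uv}=\omega x_ux_v$ have degree at most $D_n$ and average risk $1-\omega^2$. Thus $\omega\le L^{-1/2}$.
\end{proof}

\end{document}
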